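# Estimating the parameter of the current record holder at a fixed date: sharp bounds for the proportional hazard rate family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a proportional hazard rate family with known continuous baseline and arbitrary unknown parameters. For fixed $n$, the parameter of the population that sets the $n$th record is known to have an unbiased estimator based on the last two records. We determine how much of this survives for the population that holds the record at a fixed date $N$. Estimators may use every observation up to and including the last record, but no later value. No such estimator is unbiased when $N\ge2$. Under scale invariant squared error loss, their minimax risk is $1-(4+o(1))/\log\log\log N$, and it is asymptotically attained by a multiple of the last record spacing. We also obtain sharp asymptotics for the bias, the normalized squared error risk and randomized confidence intervals of fixed ratio. For nondecreasing parameters, the expected ratio of the last spacing to its target is less than $\pi^2/6$.

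**Keywords:** Estimation after selection, Inspection paradox, Minimax lower bound, Non-stationary record model, Random sampling scheme, Sparse mixture.

## 1. Introduction

Lists of record rainfalls, floods or traffic volumes are usually compiled at a fixed date, and the entry of most interest is the last one. When conditions change over time, one would like to know the parameter of the population that produced this entry.

This is a problem of estimation after selection. For finitely many fully observed exponential populations, Sackrowitz and Samuel-Cahn (1984) showed that the gap between the two largest observations is unbiased for the mean of the population giving the largest. Bayes and minimax formulations are given by Sackrowitz and Samuel-Cahn (1986), and inadmissibility results for gamma populations by Vellaisamy (1992). Selection by records was introduced by Amini and Nematollahi (2015), whose paper is our starting point.

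We work in the proportional hazard rate family of their Model 2. The variables $X_1,X_2,\ldots$ are independent, and $X_i$ has survival function $\bar G^{1/\theta_i}$, where $G$ is a known continuous cdf and $\theta_i>0$ is unknown. The transformation $H=-\log\bar G$ almost surely preserves the order of the observations. We therefore assume throughout that $X_i\sim{\rm Exp}(\theta_i)$, the exponential distribution with mean $\theta_i$.

Let $T_n$ be the $n$th upper record time, $U_n=X_{T_n}$ and $U_0=0$. For fixed $n$, with $T_n$ almost surely finite, Amini and Nematollahi showed that $U_n-U_{n-1}$ is the uniformly minimum variance unbiased estimator of $\theta_{T_n}$. They also showed that its mean squared error is ${\rm E}\theta_{T_n}^2$. Neither result needs a model for the trend in the parameters.

Their data example, however, concerns a fixed period of 100 years, in which the number of records is random. Accordingly, fix a date $N\ge2$, let $\boldsymbol\theta=(\theta_1,\ldots,\theta_N)$, and let $n^*$ be the number of records among $X_1,\ldots,X_N$. Put
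$$
J=T_{n^*},\qquad V=U_{n^*}-U_{n^*-1},\qquad Z=V/\theta_J .
$$
Our target is $\theta_J$. We call $\delta$ a *dynamic estimator* if it is a measurable, possibly randomized, function of $(J,X_1,\ldots,X_J)$. The function may depend on $N$. This class, denoted by $\mathcal D$, contains $V$ and every estimator based on the record values and record times up to date $N$. Write
$$
L_2=\log\log N,\qquad L_3=\log L_2,\qquad L_4=\log L_3 .
$$

Our main result is that, as $N\to\infty$,
$$
\inf_{\delta\in\mathcal D}\sup_{\boldsymbol\theta}{\rm E}\Big(\frac{\delta}{\theta_J}-1\Big)^2=1-\frac{4+o(1)}{L_3},\qquad
\inf_{\delta\in\mathcal D}\sup_{\boldsymbol\theta}\frac{{\rm E}(\delta-\theta_J)^2}{{\rm E}\theta_J^2}=1-\frac{2+o(1)}{L_2}. \tag{1}
$$
The suprema are over $(0,\infty)^N$, and both values are asymptotically attained by multiples of $V$. The estimator $0$ has risk $1$ under either criterion. By contrast, risk $1/2$ is attainable at a fixed record number, and also at a fixed date if the second largest observation is known.

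Thus the uniform accuracy available at a fixed record number cannot be carried over to a fixed date by any dynamic estimator, although it is lost very slowly. We also show that no dynamic estimator is unbiased, and that $\sup_{\boldsymbol\theta}{\rm E}Z=L_3+(1+o(1))L_4$. For nondecreasing parameters the supremum is exactly $\sum_{k\le N}k^{-2}$.

The two ways of collecting records are known as inverse and random sampling. For identically distributed observations, see Samaniego and Whitaker (1986) and Arnold et al. (1998). Miller and Ben-Naim (2013) studied record increments in identically distributed sequences of fixed length, and Krug (2007) studied records from changing distributions. Barlow et al. (2020) examined the bias caused by stopping rules in extreme value analysis. Gajek (1988) found that truncation can raise the minimax value of a scale problem to the trivial value $1$. We know of no earlier sharp bias or minimax bounds for $\theta_J$ from record data at a fixed date with unrestricted parameters.

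Section 2 gives the distribution of $Z$ and bounds its tail. Section 3 treats bias. Section 4 proves a lower bound for all dynamic estimators, and Section 5 deduces the minimax results. The rainfall data are revisited in Section 6.

## 2. Distribution of the last record spacing

We write $h_N=\sum_{k\le N}1/k$ and take the maximum of an empty set to be $0$. The letter $\xi$ denotes a standard exponential variable, and $C$ an absolute constant whose value may change. Order terms refer to $N\to\infty$ and are uniform in $\boldsymbol\theta$.

To treat the different criteria together, define for $a\in\{0,1,2\}$
$$
{\rm E}^{(a)}Y=\frac{{\rm E}(\theta_J^aY)}{{\rm E}\theta_J^a},
$$
and let $\Pr^{(a)}$ be the corresponding probability. The risks in (1) are ${\rm E}^{(a)}(\delta/\theta_J-1)^2$ for $a=0$ and $a=2$. Also, ${\rm E}^{(1)}(\delta/\theta_J)={\rm E}\delta/{\rm E}\theta_J$. Put
$$
\ell_0=L_3,\qquad \ell_1=L_2,\qquad \ell_2=2L_2 .
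$$

The first lemma is the lack of memory argument behind the estimator of Sackrowitz and Samuel-Cahn (1984). Let $X_{(1)}>X_{(2)}$ be the two largest of the $N$ observations.

**Lemma 1.** *Let $\xi=(X_{(1)}-X_{(2)})/\theta_J$ and $S=Z-\xi$. Then $S\ge0$. Under each $\Pr^{(a)}$, the variable $\xi$ is standard exponential and independent of $(J,S)$.*

**Proof.** On $\{J=j\}$ we have $S=(\max_{i\ne j}X_i-\max_{i<j}X_i)/\theta_j$, which is nonnegative and does not involve $X_j$. Given $J=j$ and $(X_i)_{i\ne j}$, the excess $X_j-\max_{i\neq j}X_i$ is ${\rm Exp}(\theta_j)$. Finally, the weight $\theta_J^a$ depends only on $J$. $\square$

**Remark 1.** By Lemma 1, $(X_{(1)}-X_{(2)})/2$ has risk $1/2$ under both criteria in (1). It is not a dynamic estimator, since $X_{(2)}$ may occur after time $J$. Similarly, for fixed $n$ with $T_n$ almost surely finite, $(U_n-U_{n-1})/\theta_{T_n}$ is standard exponential and independent of $T_n$. The shift $S$ is thus the effect of fixing the date.

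For a nonempty set $A$ of indices, let $j=\min A$ and $t_i=\theta_j/\theta_i$, and define
$$
\psi_z(A)=\frac{\prod_{i\in A\setminus\{j\}}(1-e^{-zt_i})}{1+\sum_{i\in A\setminus\{j\}}t_i}.
$$

**Lemma 2.** *Let $I\subset\{1,\ldots,N\}$, and let $A_k$ be the set of indices of the $k$ largest observations among $(X_i)_{i\in I}$. For $z>0$,*
$$
\Pr(J\in I,\ Z>z)\le e^{-z}\sum_{k=1}^{|I|}{\rm E}\,\psi_z(A_k),
$$
*with equality when $I=\{1,\ldots,N\}$.*

**Proof.** For $j\in I$, let $M_j^-$ and $M_j^+$ be the maxima of the observations in $I$ before and after $j$. By lack of memory,
$$
\begin{aligned}
\Pr(J=j,\ Z>z)&\le\Pr\big(X_j>z\theta_j+\max\{M_j^-,\,M_j^+-z\theta_j\}\big)\\
&=e^{-z}\Pr\big(X_j>M_j^-,\ X_j>M_j^+-z\theta_j\big).
\end{aligned}
$$
The inequality is an equality when $I$ is the full set.

Split the last event according to the rank $k$ of $X_j$ in $I$, counted from the top. The part with rank $k$ says that $j=\min A_k$, that $X_j$ is the smallest observation in $A_k$, and that the others in $A_k$ exceed it by less than $z\theta_j$.

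Condition on $A_k=A$ and on the observations in $I\setminus A$. The excesses of the $X_i$, $i\in A$, over $\max_{i\in I\setminus A}X_i$ are then independent ${\rm Exp}(\theta_i)$ variables. The one with index $j=\min A$ is the smallest with probability $(1+\sum_{i\in A\setminus\{j\}}t_i)^{-1}$. Given this, the differences $X_i-X_j$, $i\in A\setminus\{j\}$, are again independent ${\rm Exp}(\theta_i)$. The conditional probability of the event is therefore $\psi_z(A)$. Summing over $j$, $k$ and $A$ completes the proof. $\square$

The next result shows that $Z$ rarely exceeds $\ell_a$ by much. For $a=0$, the reason is that only about $\log\log N$ dyadic ranges of parameter values can compete for the maximum.

**Theorem 1.** *For $N\ge16$, all $\boldsymbol\theta$ and all $z>0$,*
$$
\Pr(Z>z)\le C(1+z)(z+L_2)e^{-z}, \tag{2}
$$
$$
{\Pr}^{(a)}(Z>z)\le C(1+z)(\log N)^ae^{-z},\qquad a=1,2. \tag{3}
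$$
*Consequently, for $a\in\{0,1,2\}$ and $\ell=\ell_a$,*
$$
{\rm E}^{(a)}\big[Z^2;\ Z>\ell+\sqrt\ell\,\big]=O\big(\ell^4e^{-\sqrt\ell}\big). \tag{4}
$$

**Proof.** By scale invariance, assume $\max_i\theta_i=1$. For $d\ge1$, let $I_d=\{i:2^{-d}<\theta_i\le2^{1-d}\}$. Within $I_d$, all ratios $t_i$ lie in $[1/2,2]$. Lemma 2 gives
$$
\Pr(J\in I_d,\ Z>z)\le e^{-z}\sum_{k\ge1}\frac2k(1-e^{-2z})^{k-1}=\frac{4ze^{-z}}{1-e^{-2z}}\le(2+4z)e^{-z}. \tag{5}
$$

Let $0<t<1$. If $\theta_J\le t$, then a fixed observation with mean $1$ is smaller than $\max\{X_i:\theta_i\le t\}$. This maximum is independent of that observation and has expectation at most $th_N$. Since $1-e^{-y}\le y$,
$$
\Pr(\theta_J\le t)\le th_N. \tag{6}
$$

Let $d_0$ be the least integer with $2^{d_0}\ge h_Ne^z$, so that $d_0\le C(z+L_2)$. Summing (5) over $d\le d_0$ and using (6) with $t=2^{-d_0}$ proves (2).

For $a=1,2$, multiply (5) by $2^{(1-d)a}$ and sum over $d$. This gives ${\rm E}[\theta_J^a;Z>z]\le2(2+4z)e^{-z}$. By (6), ${\rm E}\theta_J^a\ge\frac12(2h_N)^{-a}$, and (3) follows.

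In all three cases $\Pr^{(a)}(Z>z)\le C(1+z)^2e^{\ell-z}$. Integration gives (4). $\square$

## 3. Bias and unbiased estimation

We begin with improving populations, for which stationarity is the worst case.

**Theorem 2.** *If $\theta_1\le\cdots\le\theta_N$, then*
$$
1\le{\rm E}\Big(\frac V{\theta_J}\Big)\le\sum_{k=1}^N\frac1{k^2}<\frac{\pi^2}6 .
$$
*The value $\sum_{k\le N}k^{-2}$ is attained when all the parameters are equal.*

**Proof.** The lower bound follows from Lemma 1. By Lemma 2,
$$
{\rm E}Z=\sum_{k=1}^N{\rm E}\int_0^\infty e^{-z}\psi_z(A_k)\,dz .
$$
The term with $k=1$ equals $1$. For $k\ge2$, let $t$ be the average of the $k-1$ ratios $t_i$. Since the parameters are nondecreasing, $t\le1$. By concavity of $t\mapsto\log(1-e^{-zt})$, the integral is at most
$$
g(t)=\frac{\int_0^\infty e^{-z}(1-e^{-zt})^{k-1}dz}{1+(k-1)t}=\frac1{1+(k-1)t}\prod_{i=1}^{k-1}\frac{it}{1+it}.
$$
For $0<t\le1$,
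$$
\frac{tg'(t)}{g(t)}=\sum_{i=1}^{k-1}\frac1{1+it}-\frac{(k-1)t}{1+(k-1)t}\ge\frac{(k-1)(1-t)}{1+(k-1)t}\ge0 .
$$
Thus $g(t)\le g(1)=k^{-2}$. Both bounds on the integral are equalities when every $t_i=1$. $\square$

Without the order restriction, the relative bias is unbounded.

**Theorem 3.** *As $N\to\infty$,*
$$
\sup_{\boldsymbol\theta}{\rm E}(V/\theta_J)=L_3+(1+o(1))L_4 .
$$
*The same expansion holds for ${\rm E}(V/\theta_J)$ at the decreasing parameters*
$$
\theta_i=\frac1{\log\{c(i+c)\log(i+c)\}},\qquad c=\frac{L_2}{3L_4}.
$$

**Proof.** Integrating (2) over $z>L_3+L_4$ gives ${\rm E}Z\le L_3+L_4+O(1)$.

For the example, write $n_i=i+c$ and $\lambda_i=1/\theta_i$. For large $N$,
$$
2\log c\le\lambda_i\le3\log n_i,\qquad \lambda_{i+1}-\lambda_i\ge\frac1{2n_i}.
$$
Hence
$$
e^{-\lambda_i}=\frac1{cn_i\log n_i}\le\frac{6(\lambda_{i+1}-\lambda_i)}{c\lambda_i}. \tag{7}
$$
Also $\sum_{i\le N}e^{-\lambda_i}=(1+o(1))L_2/c\ge2L_4$, so that $\Pr(X_J\le1)\le L_3^{-2}$.

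Condition on $J=j$ and $X_j=x>1$, and let $1\le z\le2\log c$. Then $z\theta_j<x$, so $Z\le z$ requires $X_i\ge x-z\theta_j$ for some $i<j$. We use a union bound, the inequality $e^{\lambda_ix}-1\ge e^{\lambda_i}/2$, the bound (7), and the fact that $(e^y-1)/y$ is increasing. They give
$$
\Pr(Z\le z\mid J=j,X_j=x)\le\sum_{i<j}\frac{e^{z\lambda_i/\lambda_j}-1}{e^{\lambda_ix}-1}\le\frac{12}c\int_0^z\frac{e^y-1}y\,dy\le\frac{24e^z}{cz}.
$$
Let $z_1=\log c+\log\log c$. The integral of the last bound over $[1,z_1]$ is $O(1)$, so the conditional mean of $Z$ is at least $z_1-O(1)$. Therefore
$$
{\rm E}Z\ge(1-L_3^{-2})(z_1-O(1))=L_3+L_4-O(\log L_4). \qquad\square
$$

We next ask whether another dynamic estimator can do better. In the following example, the later observations form an almost constant threshold. A dynamic estimator does not see this threshold when the first observation exceeds it.

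**Lemma 3.** *Let $a\in\{1,2\}$, $\ell=\ell_a$, $0<s\le\ell-\sqrt\ell$ and $\tau>0$. Take*
$$
\theta_1=\tau,\qquad\theta_2=\cdots=\theta_N=s\tau/h_{N-1}.
$$
*Then $\Pr^{(a)}(J\ne1)$ is free of $\tau$ and is at most $\ell^ae^{-\sqrt\ell}$. Given $J=1$, under either $\Pr$ or $\Pr^{(a)}$, the ratio $X_1/\tau$ is distributed as $W+\xi$. Here $W\geq 0$ is independent of $\xi$, its law is free of $\tau$, and ${\rm E}|W-s|=O(\ell/\log N)$.*

**Proof.** By Rényi's (1953) representation, $W_0=\max_{i\ge2}X_i/\tau$ is a sum of independent exponential variables with rates $b_i=ih_{N-1}/s$, $1\le i\le N-1$. Its mean is $s$, so $\Pr(J=1)={\rm E}e^{-W_0}\ge e^{-s}$. Since $h_{N-1}^a\ge(\log N)^a=e^\ell$,
$$
{\Pr}^{(a)}(J\ne1)\le e^s(s/h_{N-1})^a\le\ell^ae^{-\sqrt\ell}.
$$
This probability is free of $\tau$ by scale invariance.

Conditioning on $J=1$ tilts the law of $W_0$ by $e^{-W_0}$, which changes each rate $b_i$ to $b_i+1$. Let $W$ have the tilted law. Both $|{\rm E}W-s|$ and ${\rm Var}\,W$ are at most $\sum_ib_i^{-2}\le2s^2/h_{N-1}^2$. Lack of memory supplies the independent excess $\xi$. $\square$

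As in Amini and Nematollahi (2015), an estimator is called unbiased if ${\rm E}\delta={\rm E}\theta_J$ for all $\boldsymbol\theta$. Let $\mathcal D_+$ consist of the nonnegative dynamic estimators with ${\rm E}\delta\ge{\rm E}\theta_J$ for all $\boldsymbol\theta$.

**Theorem 4.** *(i) For $N\ge2$, no dynamic estimator is unbiased.*

*(ii) We have $V\in\mathcal D_+$ and, as $N\to\infty$,*
$$
\inf_{\delta\in\mathcal D_+}\sup_{\boldsymbol\theta}\frac{{\rm E}\delta}{{\rm E}\theta_J}\sim\sup_{\boldsymbol\theta}\frac{{\rm E}V}{{\rm E}\theta_J}\sim\log\log N .
$$

**Proof.** Any randomization can be averaged out. We may then write $\delta=\phi(X_1)$ on $\{J=1\}$.

(i) By Lemma 1 and completeness of $(X_1,\ldots,X_N)$, an unbiased estimator equals $X_{(1)}-X_{(2)}$ almost everywhere. On $\{J=1\}$ this is $X_1-\max_{i\ge2}X_i$, which is not almost everywhere a function of $X_1$.

(ii) By Lemma 1 and (4), $1\le{\rm E}^{(1)}Z\le L_2+\sqrt{L_2}+o(1)$. It remains to show that $B\ge(1-o(1))L_2$ whenever $\delta\in\mathcal D_+$ and $B=\sup_{\boldsymbol\theta}{\rm E}\delta/{\rm E}\theta_J$ is finite.

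First take $\boldsymbol\theta=(\tau,\eta,\ldots,\eta)$. On $\{J\ne1\}$ we have $x_1\le\sum_{i\ge2}x_i$. On that set, the joint density is therefore at most $2^N\eta/\tau$ times the density under $(2\eta,\ldots,2\eta)$. It follows that
$$
{\rm E}\theta_J\le{\rm E}\delta\le{\rm E}\phi(\tau\xi)+2^{N+1}B\eta^2/\tau .
$$
Letting $\eta\to0$ gives
$$
{\rm E}\phi(\tau\xi)\ge\tau\qquad\text{for all }\tau>0. \tag{8}
$$

Next use Lemma 3 with $a=1$ and $s=L_2-\sqrt{L_2}$. Let $Y$ have the law of $X_1/\tau$ given $J=1$, and let $p=\Pr^{(1)}(J=1)=1-o(1)$. Since $\delta\ge0$,
$$
p\,{\rm E}\phi(\tau Y)\le B\tau\qquad\text{for all }\tau>0. \tag{9}
$$

Let $\xi'$ be standard exponential and independent of $Y$. Apply (8) conditionally on $Y$, and (9) conditionally on $\xi'$. We obtain
$$
{\rm E}Y\le{\rm E}\phi(Y\xi')\le B/p .
$$
Since ${\rm E}Y=s+1+o(1)$, the result follows. $\square$

## 4. A lower bound for the risks

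In this section we show that our problem is essentially at least as hard as estimating a scale $\tau$ from one observation $\tau(s+\xi)$. The shift $s$ is unknown and may be almost as large as $\ell_a$. We first state the standard bound obtained from a nearly invariant prior.

**Lemma 4.** *Let $\log\tau$ be uniform on an interval of length $\Delta$, and let $Y>0$ be independent of $\tau$. For measurable functions $\phi$ and $\omega:\mathbb R\to[0,1]$,*
$$
{\rm E}\,\omega\big(\phi(\tau Y)/\tau\big)\ge\inf_{c\in\mathbb R}{\rm E}\,\omega(cY)-\frac{{\rm E}|\log Y|}\Delta .
$$

**Proof.** Put $c(x)=\phi(x)/x$, so that $\phi(\tau Y)/\tau=c(\tau Y)Y$. Given $Y$, the laws of $\tau Y$ and $\tau$ are within total variation distance $|\log Y|/\Delta$. Replace $c(\tau Y)$ by $c(\tau)$ at this cost, and then condition on $\tau$. $\square$

**Theorem 5.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $a\in\{0,1,2\}$ and $\ell=\ell_a$. Let $s$ have any distribution $\nu$ on $[0,\ell-\sqrt\ell]$, and put $Y=s+\xi$ with $\xi$ independent of $s$. Then, for every measurable $\omega:\mathbb R\to[0,1]$ and every $\delta\in\mathcal D$,*
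$$
\sup_{\boldsymbol\theta}{\rm E}^{(a)}\omega(\delta/\theta_J)\ge\inf_{c\in\mathbb R}{\rm E}\,\omega(cY)-C\ell^{-10}.
$$

For $a=1,2$, Lemma 3 suffices. It does not suffice for $a=0$, because the first observation rarely exceeds a high threshold. We therefore repeat the attempt in many blocks, on rapidly decreasing scales, so that some attempt succeeds and is never overtaken. In each block, the populations making the attempt are too sparse to be noticed. This last device is familiar from the detection of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004).

**Proof.** Put
$$
\sigma=\ell-\sqrt\ell,\qquad\varepsilon=\ell^{-10},\qquad\Delta=\ell/\varepsilon,\qquad r=\inf_c{\rm E}\,\omega(cY).
$$
Throughout, $N$ is large and all estimates are uniform in $\nu$, $\omega$ and $\delta$.

Shifting $\xi$ by $y$ changes its law by at most $|y|$ in total variation. Replacing $s$ by $\max\{s,\varepsilon\}$, we may thus assume that $\varepsilon\le s\le\sigma$. Since ${\rm E}|\log Y|=O(\log\ell)$, the error term in Lemma 4 is $O(\varepsilon)$. We shall bound the average risk under a prior that does not depend on $\delta$. It is therefore enough to consider nonrandomized estimators.

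For $a=1,2$, use the parameters of Lemma 3, with $s\sim\nu$ and, independently, $\log\tau$ uniform on $[0,\Delta]$. Write $\delta=\phi(X_1)$ on $\{J=1\}$. By Lemma 3, the average risk is at least ${\rm E}\,\omega(\phi(\tau Y)/\tau)-O(\varepsilon)$. Lemma 4 finishes this case.

From now on $a=0$, so that $e^\ell=L_2$.

*Step 1: the prior.* Put
$$
q=\varepsilon^2e^{-\sigma},\qquad K=\lceil\ell/q\rceil,\qquad m=\lfloor N/K\rfloor,\qquad w=(\log N)^{-1/2}.
$$
Then $K\Delta=O(\ell^{32}e^{-\sqrt\ell}L_2)=o(L_2)$ and $\log m\sim\log N$.

For $1\le k\le K$, draw $s_k$ from $\nu$ and draw $\log\tau_k$ uniformly from $[-2k\Delta,-(2k-1)\Delta]$, all independently. We have
$$
(\log N)^{-1/4}\le\tau_k\le e^{-\Delta},\qquad \tau_{k+1}\le e^{-\Delta}\tau_k . \tag{10}
$$
Define levels by
$$
u_1=1,\qquad v_k=u_k+s_k\tau_k,\qquad u_{k+1}=v_k-\varepsilon\tau_k .
$$
The $u_k$ are nondecreasing, and all the levels lie in $[1,2]$. By (10), for $i>k$,
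$$
u_i\le v_i\le u_{k+1}+2\ell e^{-\Delta}\tau_k\le v_k-\varepsilon\tau_k/2. \tag{11}
$$
For $i\le k$ we have $u_i\le v_k-\varepsilon\tau_k$. Since $w\le\varepsilon\tau_k/2$, it follows that
$$
u_i+w\le v_k\qquad\text{for all }i,k\le K. \tag{12}
$$

Now set
$$
\eta_k=\frac{u_k}{\log m},\qquad\pi_k=\frac qm\,e^{v_k/\tau_k}.
$$
By (10), $\eta_k\le\tau_k/4$ and $\pi_k\le q/\sqrt m<1$.

Divide the first $Km$ indices into $K$ consecutive blocks of length $m$. Given all the pairs $(s_k,\tau_k)$, mark each index of block $k$ independently with probability $\pi_k$. Give it the parameter $\tau_k$ if it is marked, and $\eta_k$ otherwise. The remaining indices, fewer than $K\le m$ in number, receive the parameter $\eta_K$. This defines the prior. In the rest of the proof, probabilities include this randomness.

Given all the pairs $(s_k,\tau_k)$, the marks and observations at different indices are independent. Under this conditioning, for $j$ in block $k$ and $y\ge-\varepsilon$,
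$$
\Pr(j\text{ marked},\ X_j>v_k+y\tau_k)=\frac qm e^{-y},\qquad
\Pr(j\text{ unmarked},\ X_j>u_k+w)\le\frac\beta m, \tag{13}
$$
where $\beta=m^{-w/2}$. The second bound also holds for the remaining indices, with $k=K$. Since $\beta=\exp\{-(\frac12+o(1))\sqrt{\log N}\}$, we have $\beta\le\varepsilon q$ and $K\beta\le\varepsilon$.

*Step 2: locating the last record.* Let $Q_k$ be the event that, for every $i<k$, all observations in block $i$ are at most $u_{i+1}+w$. By (13), a given block violates this condition with conditional probability at most $q'=qe^\varepsilon+\beta$. Here $q\le q'\le(1+3\varepsilon)q$. Hence $\Pr(Q_k)\ge(1-q')^{k-1}$, and
$$
q\sum_{k=1}^K\Pr(Q_k)\ge\frac q{q'}(1-e^{-Kq})\ge1-O(\varepsilon). \tag{14}
$$

For $j$ in block $k$, let $B_j$ be the event that $j$ is marked and $X_j>v_k$. Its conditional probability in (13) is the constant $q/m$. Thus $B_j$ is independent of the pairs $(s_i,\tau_i)$ and the other observations, taken jointly. Given $B_j$,
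$$
X_j=u_k+\tau_k(s_k+\xi), \tag{15}
$$
where $\xi$ is standard exponential and independent of those variables.

On $Q_k$, no observation in an earlier block exceeds $v_k$, by (12). We bound the probability that some other observation exceeds $v_k$ using (11)–(13). The three terms below correspond to the marked indices of block $k$, the marked indices of later blocks, and the unmarked or remaining indices:
$$
\Pr(J\ne j\mid Q_k\cap B_j)\le q+Kq\exp(-\varepsilon e^\Delta/2)+(K+1)\beta=O(\varepsilon). \tag{16}
$$

*Step 3: the marks cannot be detected.* Fix a block and drop the subscript $k$. Let $f_\theta$ denote the ${\rm Exp}(\theta)$ density. Given the pairs $(s_i,\tau_i)$, each observation in the block has density $f=(1-\pi)f_\eta+\pi f_\tau$.

Since $\eta\le\tau/4$ and $e^{u/\eta}=m$,
$$
\int_0^u\frac{f_\tau^2}{f_\eta}\le\frac{2\eta^2}{\tau^2}\,e^{u/\eta-2u/\tau}\le me^{-2u/\tau}.
$$
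Moreover, $\pi e^{-u/\tau}=qe^s/m\le\varepsilon^2/m$. Consequently,
$$
\begin{aligned}
\int(\sqrt f-\sqrt{f_\eta})^2&\le\int_0^u\frac{(f-f_\eta)^2}{f_\eta}+\int_u^\infty|f-f_\eta|\\
&\le\pi^2\big(1+me^{-2u/\tau}\big)+2\pi e^{-u/\tau}\le\frac{4\varepsilon^2}m .
\end{aligned}
$$
This squared Hellinger distance is subadditive over products, and its square root bounds total variation. Thus replacing at most $m$ observations of the block by independent ${\rm Exp}(\eta)$ variables changes their joint law by at most $2\varepsilon$.

*Step 4: the Bayes risk.* Write $\delta=\delta_j(X_1,\ldots,X_j)$ on $\{J=j\}$, with $\delta_j$ defined on all of $(0,\infty)^j$. Let $j$ be in block $k$. Let $\mathcal F_k$ be generated by $(s_i,\tau_i)_{i<k}$ and the observations in the first $k-1$ blocks. Then $Q_k$, $u_k$ and $\eta_k$ are $\mathcal F_k$-measurable, while $(s_k,\tau_k)$ is independent of $\mathcal F_k$.

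Condition on $\mathcal F_k$ and $B_j$. By Step 3, at a cost of at most $2\varepsilon$ we may replace the observations preceding $j$ in block $k$ by ${\rm Exp}(\eta_k)$ variables independent of $(s_k,\tau_k,\xi)$. Condition on these variables too. By (15), $\delta_j$ is now a fixed function of $\tau_k(s_k+\xi)$. Lemma 4 therefore gives
$$
{\rm E}\big[\omega(\delta_j/\tau_k)\mid Q_k\cap B_j\big]\ge r-O(\varepsilon).
$$
On $B_j\cap\{J=j\}$ we have $\theta_J=\tau_k$. Using (16) and $0\le\omega\le1$, we obtain
$$
{\rm E}\big[\omega(\delta/\theta_J);\ J=j\big]\ge\frac qm\Pr(Q_k)\max\{r-C\varepsilon,0\}.
$$
Sum over the $m$ indices of each block and then over $k$. By (14), the Bayes risk is at least $r-O(\varepsilon)$. $\square$

## 5. Asymptotic minimax results

Theorems 1 and 5 match to first order. The cases $a=0$ and $a=2$ of the next theorem give (1).

**Theorem 6.** *For $a\in\{0,1,2\}$, as $N\to\infty$,*
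$$
\inf_{\delta\in\mathcal D}\sup_{\boldsymbol\theta}{\rm E}^{(a)}\Big(\frac\delta{\theta_J}-1\Big)^2=1-\frac{4+o(1)}{\ell_a}.
$$
*The maximum risk of the estimator $2V/(\ell_a+\sqrt{\ell_a}+2)$ has the same expansion.*

**Proof.** Let $\ell=\ell_a$ and $b=\ell+\sqrt\ell+2$. By Lemma 1, on $\{S\le b-2\}$,
$$
{\rm E}^{(a)}\Big[\Big(\frac{2Z}b-1\Big)^2\,\Big|\,S\Big]=\Big(\frac{2(S+1)}b-1\Big)^2+\frac4{b^2}\le1-\frac4b+\frac8{b^2}.
$$
On $\{S>b-2\}$, we have $Z>\ell+\sqrt\ell$ and the loss is at most $Z^2$. By (4), this event contributes $o(1/\ell)$. This proves the upper bound.

For the lower bound, put $\sigma=\ell-\sqrt\ell$. Let $s=\sigma$ with probability $1/\sigma$, and $s=0$ otherwise. Then $Y=s+\xi$ has ${\rm E}Y=2$, ${\rm E}Y^2=\sigma+4$ and ${\rm E}Y^4=O(\ell^3)$. In particular,
$$
{\rm E}(cY-1)^2\ge1-\frac4{\sigma+4}\qquad\text{for every }c.
$$

Truncate the loss at $\ell^6$. For $|c|\le6$, this lowers its expectation by at most $\ell^{-6}{\rm E}(cY-1)^4=O(\ell^{-3})$. For $|c|>6$, the truncated loss is at least $4$ on $\{Y>1/2\}$, so its expectation exceeds $2$. Apply Theorem 5 with $\omega(t)=\min\{\ell^{-6}(t-1)^2,1\}$ and multiply by $\ell^6$. The maximum risk of every $\delta\in\mathcal D$ is then at least $1-4/(\sigma+4)-O(\ell^{-3})$. $\square$

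The same method determines the accuracy of interval estimation. Let $\rho_N(\gamma)$ be the infimum of the numbers $\rho\ge1$ for which some $\delta\in\mathcal D$, possibly randomized, satisfies
$$
\Pr(\delta\le\theta_J\le\rho\delta)\ge\gamma\qquad\text{for all }\boldsymbol\theta .
$$

**Theorem 7.** *As $N\to\infty$:*

*(i) for fixed $\gamma\in(1/2,1)$,*
$$
\rho_N(\gamma)\sim\frac{\log\log\log N}{\log\{\gamma/(2\gamma-1)\}};
$$

*(ii) for fixed $\rho\ge1$,*
$$
\sup_{\delta\in\mathcal D}\inf_{\boldsymbol\theta}\Pr(\delta\le\theta_J\le\rho\delta)\to0 .
$$

**Proof.** Let $\ell=L_3$ and $\sigma=\ell-\sqrt\ell$. In Theorem 5, take $\omega$ to be the indicator of the complement of $[1/\rho,1]$. Uniformly in $\delta$, $\rho$ and $\nu$, this gives
$$
\inf_{\boldsymbol\theta}\Pr(\delta\le\theta_J\le\rho\delta)\le\sup_{y>0}\Pr(y\le Y\le\rho y)+o(1). \tag{17}
$$

(i) Let $s=0$ with probability $p=(2-e^{-\sigma/\rho})^{-1}$, and $s=\sigma$ otherwise. If $\rho y\le\sigma$, the probability on the right of (17) is at most $p$. If $\rho y>\sigma$, it is at most $1-p+pe^{-\sigma/\rho}$, which also equals $p$. Coverage $\gamma$ therefore requires $e^{-\sigma/\rho}\ge(2\gamma-1)/\gamma-o(1)$. This is the lower bound.

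For the upper bound, fix $\gamma'\in(\gamma,1)$ and put
$$
\kappa=\log\frac{\gamma'}{2\gamma'-1},\qquad b=\ell+\sqrt\ell,\qquad\rho=b/\kappa .
$$
Independently of the data, choose $\delta=V/b$ with probability $\gamma'$, and $\delta=V/\sqrt\ell$ otherwise. The coverage is at least
$$
\gamma'\Pr(Z\ge\kappa)+(1-\gamma')\Pr\big(\sqrt\ell/\rho\le Z\le\sqrt\ell\big)-\Pr(Z>b).
$$
The last term is $o(1)$ by (4). In the first two terms, condition on $S$. If $S>\kappa$, their sum is at least $\gamma'$. If $S\le\kappa$, it is at least $\gamma'e^{-\kappa}+1-\gamma'-o(1)=\gamma'-o(1)$, uniformly in $S$. The coverage thus exceeds $\gamma$ for large $N$. Now let $\gamma'\downarrow\gamma$.

(ii) Fix $n$, and let $s$ be uniform on the points $\sigma(3\rho)^{-i}$, $0\le i<n$. With probability $1-o(1)$, we have $s\le Y\le2s$. An interval $[y,\rho y]$ meets at most one of the $n$ intervals $[s,2s]$. The right side of (17) is therefore at most $1/n+o(1)$. Since $n$ is arbitrary, the proof is complete. $\square$

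**Remark 2.** Randomization can affect only the constant in part (i). By Lemma 1 and (4), the nonrandomized interval
$$
\Big[\frac V{L_3+\sqrt{L_3}},\ \frac V{\log(1/\gamma')}\Big]
$$
has coverage at least $\gamma'-o(1)$, uniformly in $\boldsymbol\theta$.

## 6. The rainfall data revisited

Amini and Nematollahi (2015) analyse eight records of annual rainfall in Los Angeles for 1890–1989, taken from Arnold et al. (1998). They treat $H(x)=(x-4)^{1.9}$ as known. Read as the complete list for that period, these data have $N=100$. The last two records are $31.28$ and $34.04$ inches, so
$$
V=H(34.04)-H(31.28)\approx107.4 .
$$

The iterated logarithms say little at this sample size, but the finite sample results apply. Under stationarity with parameter $\theta$, Theorem 2 gives ${\rm E}V\approx1.635\,\theta$, whereas a spacing with a prescribed record number has mean $\theta$. For every nondecreasing trend, ${\rm E}(V/\theta_J)$ lies between $1$ and $1.635$.

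Under stationarity, Lemma 2 reduces to the elementary formula
$$
\Pr(Z>z)=e^{-z}\sum_{k=1}^N\frac{(1-e^{-z})^{k-1}}k ,
$$
a form of the inspection paradox for which we claim no novelty. At a prescribed record number, the spacing divided by $\log20$ is an exact 95% lower confidence bound. Here that bound is about $35.9$. Applied to the last record in 100 years, its coverage is only about 84.2%, even with no trend.

## 7. Concluding remarks

These results do not contradict the unbiasedness theorem of Amini and Nematollahi (2015), which concerns a fixed record number. They show that fixing the record number is essential to it. At a fixed date, no use of the record times or of the observations before the last record restores unbiasedness. Nor does it improve the expansions in (1) beyond those of a rescaled last spacing. Keeping the second largest observation together with the records removes the difficulty, by Lemma 1.

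The parameter vectors in our asymptotic lower bounds depend on $N$. We have not treated gamma populations with shape different from one, or the proportional reversed hazard rate family. The minimax risk under nondecreasing parameters and the exact constant in Theorem 7(i) for nonrandomized intervals are also left open.
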